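# Linear rates for monotone bilevel split variational inequalities in separable Hilbert spaces under Slater and Gårding conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabie, Olona and Ali studied strong convergence of a half-space method for the monotone bilevel split variational inequality problem with Lipschitz operators and smooth convex constraints. They left linear convergence open. We give a method that needs no problem constants and no projections onto the feasible sets. It converges strongly whenever Lagrange multipliers exist at the solution, whatever their size. Suppose also that the first space is separable, Slater's condition holds, and the lower level satisfies a local Gårding inequality (strong monotonicity up to a compact term). Then the residuals of both levels decay linearly in the number of evaluations, with no error bound. If moreover the lower-level data are analytic, or satisfy a Hölder error bound with any exponent, the iterates converge linearly in norm.

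**Keywords:** bilevel split variational inequality, linear convergence, Gårding inequality, ellipsoid method

**MSC Classification:** 47H05, 47J20, 47J25, 65K15

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $C\subset H_1$, $Q\subset H_2$ be nonempty, closed and convex. For $B:H_1\to H_1$, put
$$VI(B,C)=\{x\in C:\langle Bx,c-x\rangle\ge0\ \text{ for all }c\in C\}.$$
Given also $A:H_2\to H_2$ and a bounded linear $T:H_1\to H_2$, the split variational inequality problem of Censor, Gibali and Reich [1] has the solution set
$$\Gamma=\{x\in VI(B,C):Tx\in VI(A,Q)\}.$$
The bilevel split variational inequality problem (BSVIP) for a strongly monotone $F:H_1\to H_1$ is to
$$\text{find }p\in\Gamma\text{ such that }\langle Fp,x-p\rangle\ge0\text{ for all }x\in\Gamma. \tag{1}$$

Anh et al. [2] and Huy et al. [3] solved (1) using projections onto $C$ and $Q$. For $C=\{k\le0\}$ and $Q=\{h\le0\}$, Rabie, Olona and Ali [4] used half-spaces instead. With the sign used in their proof, their scheme is
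$$w_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=t_n-\alpha_nFt_n. \tag{2}$$
Here $0\le\vartheta_n\le1$, $\sum\alpha_n=\infty$, and $t_n$ is obtained from $w_n$ by two Tseng steps. Their main result [4, Theorem 11] asserts that $x_n\to p$. Its proof uses Lagrange multipliers at $p$ and identifies them with parameters restricted to $(0,\frac12)$. The question of a linear rate is left open in [4, Section 6].

**Remark 1.** Scheme (2) cannot converge linearly when $Fp\ne0$. The estimate $\|t_n-p\|\le\|w_n-p\|$ of [4] gives
$$\alpha_n\|Ft_n\|\le\|x_{n+1}-p\|+2\|x_n-p\|+\|x_{n-1}-p\|,$$
which forces $\sum\|x_n-p\|=\infty$. A different method is therefore needed.

For a single variational inequality, the usual route to a linear rate is an error bound with exponent one [5]. Recent Hilbert space results for half-space methods [6] and bilevel problems [7] give polynomial rates. Ellipsoid methods [8, 9] give linear rates that depend on a finite dimension.

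Closest to our work are methods that run cutting planes in a few variables and a gradient method in the remaining, well-conditioned ones [10–12]. Nesting the two multiplies two logarithmic counts. This gives $O(\ln^2(1/\varepsilon))$ evaluations, or an error $e^{-c\sqrt n}$, which is not a linear rate.

Our method has the following features.

1. It converges strongly under the hypotheses of [4] on the data, provided multipliers exist at $p$. Their size is unrestricted.
2. If $H_1$ is separable and Slater's condition and a local Gårding inequality hold, the residuals of both levels decay linearly. The Gårding inequality is automatic when $\dim H_1<\infty$, and for smooth data it follows from a Fredholm condition at $p$.
3. Under the same conditions, $\|x_n-p\|$ decays linearly if the lower-level data are analytic or satisfy a Hölder error bound with any exponent.

The main new step is Lemma 8, which removes one logarithm from the nested approach. We localize the solution in a thin neighbourhood of a tilted finite-dimensional ellipsoid. A fixed number of evaluations then either cuts the ellipsoid, or corrects its tilt and halves the thickness.

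We borrow shallow cuts [13], proximal steps with relative error [14], the transportation formula [15], the augmented Lagrangian [16], Browder–Tikhonov regularization [17] and Simon's reduction to the Łojasiewicz inequality [18]. Unknown constants are handled by time sharing, as in Levin's universal search.

Section 2 collects the tools and Section 3 states the method. Section 4 proves the main theorem. Section 5 gives examples, including lower bounds, and Section 6 concludes.

## 2 Preliminaries

An operator $M$ is *$\sigma$-strongly monotone along* a subspace $E$ if $\langle Mz-Mz',z-z'\rangle\ge\sigma\|z-z'\|^2$ whenever $z-z'\in E$. We write $s_+=\max\{s,0\}$. A sequence decays *linearly* if it is $O(\chi^n)$ for some $\chi\in(0,1)$. For $u\in H_1$ and $v\in H_2$,
$$\|u\|^2+\|v\|^2\le(1+2\|T\|^2)\|u\|^2+2\|Tu-v\|^2. \tag{3}$$

**Lemma 1** (see [19]). *Let $B$ be monotone and continuous.*

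(a) *The set $VI(B,C)$ consists of the $x\in C$ with $\langle Bc,x-c\rangle\le0$ for all $c\in C$. It is closed and convex, and it is a singleton if $B$ is strongly monotone.*

(b) *Let $C=\{k\le0\}$, with $k$ convex, continuously differentiable and negative somewhere. For each $x\in VI(B,C)$ there is $\tau\ge0$ with $Bx+\tau k'(x)=0$ and $\tau k(x)=0$.*

**Lemma 2** (Łojasiewicz; see [20]). *Let $\varphi$ be real analytic, or continuous and semialgebraic, near a zero $\bar\omega\in\mathbb R^N$. Then there are $c,\theta>0$ with $\operatorname{dist}(\omega,\varphi^{-1}(0))\le c|\varphi(\omega)|^\theta$ for $\omega$ near $\bar\omega$.*

**Lemma 3.** *Let $M$ be monotone on a Hilbert space $Z$ and let $\varepsilon>0$. Suppose that finitely many points $z_i$ satisfy $\langle Mz_i,z_i-z_l\rangle\le\varepsilon$ for all $i,l$. Let $\hat z=\sum\theta_iz_i$ be a convex combination and put $\hat a=\sum\theta_iMz_i$. If $M$ is $L$-Lipschitz on the closed ball of radius $\sqrt{\varepsilon/L}$ about $\hat z$, then $\|M\hat z-\hat a\|\le2\sqrt{L\varepsilon}$.*

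*Proof.* As in [15], every $z$ satisfies
$$\langle Mz-\hat a,z-\hat z\rangle=\sum\theta_i\langle Mz-Mz_i,z-z_i\rangle-\sum\theta_i\langle Mz_i,z_i-\hat z\rangle\ge-\varepsilon .$$
For a unit vector $v$, take $z=\hat z-\sqrt{\varepsilon/L}\,v$. Then $\langle Mz-\hat a,v\rangle\le\sqrt{L\varepsilon}$, so $\langle M\hat z-\hat a,v\rangle\le2\sqrt{L\varepsilon}$. □

For $d\ge2$ and $0\ne g\in\mathbb R^d$, put
$$t=\frac1{20d},\qquad \hat g=\frac g{\|g\|},\qquad S_g=(1+3t^2)(I-t\hat g\hat g^{\top}).$$

**Lemma 4.** (a) *If $\|u\|\le1$ and $\langle\hat g,u\rangle\le2t$, then $\|S_g^{-1}(u+t\hat g)\|\le1$.*

(b) *If $N:\mathbb R^d\to Z$ is linear and $g=N^*a$ with $\|a\|^2\le2\|g\|^2$, then*
$$\det(I+S_gN^*NS_g)\le e^{-t/3}\det(I+N^*N).$$

*Proof.* (a) With $\zeta=\langle\hat g,u\rangle\in[-1,2t]$,
$$(1+3t^2)^2\|S_g^{-1}(u+t\hat g)\|^2=\|u\|^2+\Big[\frac{(\zeta+t)^2}{(1-t)^2}-\zeta^2\Big].$$
The bracket is convex in $\zeta$. It vanishes at $-1$ and is at most $6t^2$ at $2t$. So the right side is at most $1+6t^2\le(1+3t^2)^2$.

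(b) Put $\ell=\langle N\hat g,(I+NN^*)^{-1}N\hat g\rangle$. By the Cauchy–Schwarz inequality,
$$\|g\|^2=\langle N\hat g,a\rangle^2\le\ell\,(\|a\|^2+\|g\|^2),$$
so $\ell\ge\frac13$. Sylvester's identity and the rank-one determinant formula bound the ratio of the determinants by
$$(1+3t^2)^{2d}\big(1-(2t-t^2)\ell\big)\le\exp\Big(\frac{3t}{10}-\frac{2t-t^2}3\Big)\le e^{-t/3}.\qquad□$$

## 3 Proposed Algorithm

Fix finite-dimensional subspaces $V_1\subset V_2\subset\cdots$ of $H_1$. If $H_1$ is separable, choose them with dense union.

**Assumption 5.**

**Condition A.**

1. $C=\{k\le0\}$ and $Q=\{h\le0\}$, where $k:H_1\to\mathbb R$ and $h:H_2\to\mathbb R$ are convex and continuously differentiable.
2. $A$ and $B$ are monotone, $F$ is $\kappa$-strongly monotone, and $T$ is bounded and linear.
3. $A,B,F,k',h'$ are Lipschitz on bounded sets.
4. $\Gamma\neq\emptyset$, so that (1) has a unique solution $p$.
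5. There are $\tau_1,\tau_2\ge0$ with
$$Bp+\tau_1k'(p)=0,\qquad ATp+\tau_2h'(Tp)=0,\qquad\tau_1k(p)=\tau_2h(Tp)=0.$$

**Condition B** (needed only for the rates).

1. $H_1$ is separable.
2. (Slater) There are $x^\circ\in H_1$ and $y^\circ\in H_2$ with $k(x^\circ)<0$ and $h(y^\circ)<0$.
3. (Gårding) Put $B_\tau=B+\tau_1k'$ and $A_\tau=A+\tau_2h'$. There are $\sigma_0>0$ and a compact linear $K:H_1\to H_1$ with the following property. For $(x,y)$ and $(x',y')$ near $(p,Tp)$, with $u=x-x'$ and $v=y-y'$,
$$\mathcal E:=\langle B_\tau x-B_\tau x',u\rangle+\langle A_\tau y-A_\tau y',v\rangle+\|Tu-v\|^2\ge\sigma_0\|u\|^2-\|Ku\|^2. \tag{4}$$

**Remark 2.** By Lemma 1(b), B2 implies A5. Each term of $\mathcal E$ is nonnegative, so B3 holds if $\dim H_1<\infty$, or if $B$ alone is strongly monotone up to a compact term.

B3 also follows from a Fredholm condition. Let $B_\tau,A_\tau$ be $C^1$ near $p,Tp$, and let $S_1,S_2\ge0$ be the self-adjoint parts of their derivatives there. Suppose that $S=S_1+T^*S_2T$ is Fredholm. Then, for some $c,c'>0$,
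$$\langle S_1u,u\rangle+\langle S_2v,v\rangle+\tfrac12\|Tu-v\|^2\ge c\langle Su,u\rangle\ge c'\big(\|u\|^2-\|P_{\ker S}u\|^2\big).$$
On a small ball, the linearization error in $\mathcal E$ is an arbitrarily small multiple of $\|u\|^2+\|v\|^2$. It is absorbed by means of (3).

We measure lower-level accuracy by $r(x)=r_1(x)+r_2(Tx)$, where
$$r_1(x)=k(x)_++\sup_{c\in C}\frac{\langle Bx,x-c\rangle_+}{1+\|x-c\|},$$
and $r_2$ is defined in the same way from $h,A,Q$. These functions are Lipschitz on bounded sets, and $r^{-1}(0)=\Gamma$.

On $Z=H_1\times H_2\times\mathbb R^2$, for $0\le\alpha\le1$, define
$$M_\alpha(x,y,\lambda,\nu)=\begin{pmatrix}Bx+(\lambda+k(x))_+k'(x)+T^*(Tx-y)+\alpha Fx\\ Ay+(\nu+h(y))_+h'(y)+y-Tx\\ (1+\alpha^2)\lambda-(\lambda+k(x))_+\\ (1+\alpha^2)\nu-(\nu+h(y))_+\end{pmatrix}.$$
One *evaluation* of $M_\alpha$ uses each of $A,B,F,k,k',h,h',T,T^*$ once. Put $W_m=V_m\times\{0\}\times\mathbb R^2$.

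The following routine applies to any operator $M$ on a Hilbert space $Z$.

**Algorithm 6.**

**Initialization.** The inputs are $z^\circ\in Z$, a subspace $W$ of finite dimension $d\ge2$, and numbers $R>0$ and $L\ge\sigma>0$. Let $\Pi$ be the orthogonal projection onto $W^\perp$, and put
$$t=\frac1{20d},\qquad\gamma=\frac{\sigma^2t^5}{20L},\qquad I_0=\Big\lceil\frac{8L^2}{\sigma^2}\ln\frac{8L}\gamma\Big\rceil .$$
Set $b=z^\circ$ and $\eta=R$. Let $\Lambda:\mathbb R^d\to Z$ be $R$ times an isometry onto $W$. To *cut with $g$* means to replace $(b,\Lambda)$ by $(b-t\Lambda\hat g,\Lambda S_g)$ and return to Step 1.

**Step 1.** If $\|\Lambda\|\ge R/t$, choose a unit vector $a$ with $\|\Lambda^*a\|=\|\Lambda\|$ and $\langle a,b-z^\circ\rangle\ge0$. Cut with $g=\Lambda^*a$.

**Step 2.** For each of the $2d$ points $q=b\pm t\Lambda e_i$, start from $z=q$ and repeat $I_0$ times
$$z\leftarrow z-\frac{\sigma}{4L^2}\big(\Pi Mz+\gamma(z-q)\big).$$
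Call the results $z_{\pm i}$ and put $g_{\pm i}=\Lambda^*Mz_{\pm i}$.

**Step 3.** If one of these vectors $g$ satisfies $t\|g\|\ge2\gamma\eta^2$, cut with it.

**Step 4** (refinement). Otherwise set
$$b\leftarrow\frac1{2d}\sum_{i=1}^d(z_{+i}+z_{-i}),\qquad\Lambda e_i\leftarrow\frac{z_{+i}-z_{-i}}{2t},\qquad\eta\leftarrow\frac\eta2,$$
and return to Step 1.

**Algorithm 7.**

**Initialization.** Choose $\zeta_0\in Z$ and set $j=1$. Enumerate all tuples $(m,R,L,\sigma)$ in which $m\in\mathbb N$, the numbers $R,L,\sigma$ are integer powers of $2$, and $\sigma\le L$.

**Step 1.** Put $\alpha_j=2^{-2^j}$. Let copy $i$ be Algorithm 6 for $M=M_{\alpha_j}$ and $z^\circ=\zeta_{j-1}$, with the $i$-th tuple and $W=W_m$.

**Step 2.** In round $s=1,2,\dots$, advance by one evaluation each copy $i$ for which $i^2$ divides $s$.

**Step 3.** As soon as an evaluated point $z$ satisfies $\|M_{\alpha_j}z\|\le\alpha_j^3$, end stage $j$ with $\zeta_j=z$. Increase $j$ and return to Step 1.

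The iterate $x_n$ is the $H_1$-component of the latest $\zeta_j$ available after $n$ evaluations. Thus $n$ counts all evaluations, including those of inner loops and unsuccessful copies.

## 4 Convergence Analysis

**Lemma 8.** *Algorithm 6 never makes infinitely many consecutive cuts in Step 1.*

*Suppose further that $M$ is monotone, $Mz^*=0$ and $\|z^*-z^\circ\|\le R$. Put*
$$G=\sup\{\|Mz\|:\|z-z^*\|\le21dR\}.$$
*Assume that $M$ is $L$-Lipschitz, and $\sigma$-strongly monotone along $W^\perp$, on the closed ball of radius $22dR+2G/\sigma$ about $z^*$. Then, for each integer $J\ge1$, the algorithm evaluates $M$ at a point $z$ of this ball with*
$$\langle Mz,z-z^*\rangle\le LR^24^{-J}$$
*within $c_0\,d^3(L/\sigma)^2\ln^2(dL/\sigma)\,J$ evaluations, where $c_0$ is an absolute constant.*

*Proof.* We first show that the algorithm preserves a representation
$$z^*=b+\Lambda u^*+\eta v^*,\qquad\|u^*\|\le1,\quad v^*\in W^\perp,\quad\|v^*\|\le1. \tag{5}$$
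It holds initially. By Lemma 4(a), a cut preserves it provided that
$$\langle g,u^*\rangle\le2t\|g\|. \tag{6}$$
In Step 1 this holds, because $\langle g,u^*\rangle=\langle a,z^*-b-\eta v^*\rangle\le R+\eta\le2R\le2t\|g\|$.

*The inner loop.* In Step 2 we have $\|\Lambda\|<R/t$. Write $q=b+\Lambda u$ with $\|u\|=t$. By (5), $\|q-z^*\|\le21dR$.

Put $\phi(z)=\Pi Mz+\gamma(z-q)$. On the part of $q+W^\perp$ inside the ball, $\phi$ is $\sigma$-strongly monotone and $2L$-Lipschitz. So the iteration map contracts there with factor at most $1-\sigma^2/(8L^2)$. By induction, the step lengths decrease by this factor and sum to at most $2\|\phi(q)\|/\sigma\le2G/\sigma$. In particular, the iterates stay in the ball.

For the final point $z$, put $s=\|z-q\|$. Then
$$\|\phi(z)\|\le\frac\gamma{8L}\|\phi(q)\|\le\frac\gamma{8L}\big(\|\phi(z)\|+2Ls\big),$$
so $\|\phi(z)\|\le\gamma s/2$. Hence $w=\Pi Mz$ satisfies
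$$\|w\|\le\tfrac32\gamma s,\qquad\langle w,z-q\rangle\le-\tfrac12\gamma s^2. \tag{7}$$
Let $g=\Lambda^*Mz$. Since $z-z^*=\Lambda(u-u^*)+(z-q)-\eta v^*$, monotonicity gives
$$0\le\langle Mz,z-z^*\rangle\le\langle g,u-u^*\rangle-\tfrac12\gamma s^2+\tfrac32\gamma\eta s .$$
Maximizing the last two terms over $s$ gives the first inequality below. Using $\frac32\eta s\le\frac14s^2+\frac94\eta^2$ gives the second:
$$\langle g,u^*\rangle\le t\|g\|+\tfrac98\gamma\eta^2,\qquad\gamma s^2\le8\|g\|+9\gamma\eta^2. \tag{8}$$

*Cuts in Step 3.* If $t\|g\|\ge2\gamma\eta^2$, then (8) yields (6). Also $\gamma\eta^2\le\|g\|/80$ and $\gamma s^2\le9\|g\|$, so (7) gives
$$\eta\|w\|\le\|g\|. \tag{9}$$

*Refinements.* In Step 4 all $2d$ points have $\|g\|<2\gamma\eta^2/t$. By (8), they have $s\le5\eta/\sqrt t$. Thus each point $z'$ of $X=\{z_{\pm1},\dots,z_{\pm d},z^*\}$ has the form
$$z'=b+\Lambda u'+v',\qquad\|u'\|\le1,\quad v'\in W^\perp,\quad\|v'\|\le5\eta/\sqrt t .$$
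By (7), for $z=z_{\pm i}$ and $z'\in X$,
$$\langle Mz,z-z'\rangle\le2\|g\|+\|w\|\,\|v'\|\le\varepsilon:=42\gamma\eta^2/t . \tag{10}$$
The bound $\varepsilon$ holds trivially for $z=z^*$. Since $\varepsilon\le L\eta^2/4\le LR^2$, Lemma 3 applies. Together with (7), it shows that every $\hat z\in\operatorname{conv}X$ satisfies
$$\|\Pi M\hat z\|\le2\sqrt{L\varepsilon}+\frac{15\gamma\eta}{2\sqrt t}\le21\eta\sqrt{L\gamma/t}\le5\sigma t^2\eta. \tag{11}$$

Let $b^+,\Lambda^+$ be the updated quantities. The points
$$\hat z_1=\frac1{2d}\sum_{i=1}^d\big[(1+u_i^*)z_{+i}+(1-u^*_i)z_{-i}\big]=b^++\frac td\Lambda^+u^*,\qquad\hat z_2=b^++\frac td(z^*-b^+)$$
lie in $\operatorname{conv}X$. Both $b^+-b$ and the range of $\Lambda^+-\Lambda$ lie in $W^\perp$. Therefore, by (5),
$$\hat z_2-\hat z_1=20t^2\,(z^*-b^+-\Lambda^+u^*)\in W^\perp .$$
Strong monotonicity along $W^\perp$ and (11) give $\|\hat z_2-\hat z_1\|\le10t^2\eta$. Hence $\|z^*-b^+-\Lambda^+u^*\|\le\eta/2$, and (5) is preserved.

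At the $J$-th refinement, $\eta=2^{1-J}R$ before the update. So (10) with $z'=z^*$ gives the required point. It remains to count the cuts.

*The number of cuts.* Put $G_1=63dRL^2/\sigma$. Since $G\le21dRL$, we have $\|Mz_{\pm i}\|\le L(21dR+2G/\sigma)\le G_1$. Define
$$\rho=\frac{\gamma\eta^2}{G_1}\le\eta,\qquad D=\rho(I-\Pi)+\eta\Pi,\qquad N=D^{-1}\Lambda,\qquad\Phi=\det(I+N^*N)\ge1 .$$
Every cut uses a vector $g=\Lambda^*a=N^*(Da)$.

- In Step 1, $\|Da\|\le R\le\|g\|$.
- In Step 3, $a=Mz_{\pm i}$, and (9) gives $\|Da\|^2\le(\gamma\eta^2)^2+\eta^2\|w\|^2\le2\|g\|^2$.

By Lemma 4(b), each cut lowers $\ln\Phi$ by at least $1/(60d)$. For Step 1 this used no property of $M$, which proves the first assertion of the lemma.

A refinement divides $\rho$ by $4$ and $\eta$ by $2$. The columns of $\Lambda^+-\Lambda$ lie in $W^\perp$ and have norm at most $5\eta t^{-3/2}$. Hence, for all $u\in\mathbb R^d$,
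$$\|N^+u\|\le4\|Nu\|+10\sqrt d\,t^{-3/2}\|u\|.$$
It follows that $I+(N^+)^*N^+\le t^{-5}(I+N^*N)$. So a refinement raises $\ln\Phi$ by at most $5d\ln(20d)$.

Initially $\Phi=(1+G_1^2/(\gamma R)^2)^d$, whose logarithm is $O(d\ln(dL/\sigma))$. The $J$-th refinement therefore occurs after $O(d^2J\ln(dL/\sigma))$ cuts. Each cut or refinement costs at most $2d(I_0+1)$ evaluations, and $I_0=O((L/\sigma)^2\ln(dL/\sigma))$. □

**Lemma 9.** *Let Condition A hold, let $0<\alpha\le1$, and put $\mu=\min\{\frac12,\kappa/(1+2\|T\|^2)\}$. Then $M_\alpha$ is $\mu\alpha^2$-strongly monotone. As $\alpha\to0$, its zero $z_\alpha=(x_\alpha,y_\alpha,\lambda_\alpha,\nu_\alpha)$ satisfies $x_\alpha\to p$ and*
$$r(x_\alpha)=O(\sqrt\alpha),\qquad\kappa\|x_\alpha-p\|^2\le\|Fp\|\operatorname{dist}(x_\alpha,\Gamma)+O(\alpha). \tag{12}$$
*If B2 also holds, then $z_\alpha\to\bar z:=(p,Tp,\tau_1,\tau_2)$, and $\langle Fx_\alpha,x_\alpha-x\rangle\le O(\alpha)$ uniformly for $x$ in bounded subsets of $\Gamma$.*

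*Proof.* The function $\frac12(\lambda+k(x))_+^2-\frac12\lambda^2$ is convex in $x$ and concave in $\lambda$. So its saddle operator
$$(x,\lambda)\mapsto\big((\lambda+k(x))_+k'(x),\ \lambda-(\lambda+k(x))_+\big)$$
is monotone, and likewise for $h$. Thus, for $z-z'=(u,v,l)$ with $l\in\mathbb R^2$,
$$\langle M_\alpha z-M_\alpha z',z-z'\rangle\ge\|Tu-v\|^2+\alpha\kappa\|u\|^2+\alpha^2\|l\|^2, \tag{13}$$
including when $\alpha=0$. Strong monotonicity follows from (3), and $z_\alpha$ exists by Lemma 1(a). The last two equations of $M_\alpha z_\alpha=0$ give
$$\alpha^2\lambda_\alpha=k(x_\alpha)_+,\qquad\alpha^2\nu_\alpha=h(y_\alpha)_+ . \tag{14}$$

Let $x\in\Gamma$ have a multiplier pair $\tau(x)$ as in A5. Then $(x,Tx,\tau(x))$ is a zero of $M_0$. Apply (13) for $M_0$ to this point and $z_\alpha$, and use $\langle l,l-\tau\rangle\ge\frac12(\|l\|^2-\|\tau\|^2)$. This gives
$$\|Tx_\alpha-y_\alpha\|^2+\alpha\langle Fx_\alpha,x_\alpha-x\rangle+\frac{\alpha^2}2(\lambda_\alpha^2+\nu_\alpha^2)\le\frac{\alpha^2}2\|\tau(x)\|^2. \tag{15}$$
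For $x=p$ we obtain
$$\kappa\|x_\alpha-p\|^2\le\langle Fp,p-x_\alpha\rangle+O(\alpha). \tag{16}$$
So $x_\alpha$ is bounded, and (1) gives the second estimate in (12). By (14) and (15), $\|Tx_\alpha-y_\alpha\|=O(\sqrt\alpha)$ and $k(x_\alpha)_++h(y_\alpha)_+=O(\alpha^{3/2})$.

The first equation of $M_\alpha z_\alpha=0$ now reads
$$Bx_\alpha+(1+\alpha^2)\lambda_\alpha k'(x_\alpha)=O(\sqrt\alpha). \tag{17}$$
For $c\in C$, convexity and (14) give $\lambda_\alpha\langle k'(x_\alpha),c-x_\alpha\rangle\le-\lambda_\alpha k(x_\alpha)\le0$. Hence $r_1(x_\alpha)=O(\sqrt\alpha)$. Similarly $r_2(y_\alpha)=O(\sqrt\alpha)$, and so $r(x_\alpha)=O(\sqrt\alpha)$.

By monotonicity, weak lower semicontinuity of $k,h$ and Lemma 1(a), every weak cluster point of $x_\alpha$ as $\alpha\to0$ lies in $\Gamma$. Then (1) and (16) give $x_\alpha\to p$, and hence $y_\alpha\to Tp$.

Now assume B2. If $\lambda_\alpha>0$, then $\langle k'(x_\alpha),x_\alpha-x^\circ\rangle\ge-k(x^\circ)>0$, so (17) bounds $\lambda_\alpha$. By (14) and (17), each cluster point of $\lambda_\alpha$ is a multiplier at $p$. This multiplier is unique, since $k(p)=0$ implies $k'(p)\ne0$. Thus $\lambda_\alpha\to\tau_1$, and similarly $\nu_\alpha\to\tau_2$.

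Finally, $\tau(x)$ exists for each $x\in\Gamma$ by Lemma 1(b). Pairing with $x-x^\circ$ and $Tx-y^\circ$ in the same way bounds it on bounded sets. The last assertion follows from (15). □

**Lemma 10.** *Under Conditions A and B, there are $m$, $\sigma>0$ and a ball about $\bar z$ on which every $M_\alpha$, $0\le\alpha\le1$, is $\sigma$-strongly monotone along $W_m^\perp$.*

*Proof.* Since $K$ is compact and $\bigcup V_m$ is dense, there is $m$ with $\|Ku\|^2\le\frac12\sigma_0\|u\|^2$ for $u\in V_m^\perp$. For such $u$, (4) gives $\mathcal E\ge\frac12\sigma_0\|u\|^2$. Also $\mathcal E\ge\|Tu-v\|^2$. By (3), there is $\sigma>0$ with
$$\mathcal E\ge2\sigma(\|u\|^2+\|v\|^2)\qquad(u\in V_m^\perp). \tag{18}$$

Let $z-z'=(u,v,0,0)\in W_m^\perp$. Put $s=(\lambda+k(x))_+$ and $s'=(\lambda+k(x'))_+$. Near $\bar z$, both are at least $\tau_1/2$. If, say, $s\ge s'$, then
$$\langle sk'(x)-s'k'(x'),u\rangle\ge s'\langle k'(x)-k'(x'),u\rangle+(s-s')(k(x)-k(x'))\ge\frac{\tau_1}2\langle k'(x)-k'(x'),u\rangle .$$
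The same holds for $h$. Hence $\langle M_\alpha z-M_\alpha z',z-z'\rangle\ge\mathcal E/2$, and (18) applies. □

**Lemma 11.** *Let Conditions A and B hold. If $B,k$ are real analytic near $p$ and $A,h$ are real analytic near $Tp$, then $\operatorname{dist}(x_\alpha,\Gamma)=O(\alpha^\beta)$ for some $\beta>0$.*

*Proof.* For $\xi=(x,y)$ and $a,b\in\mathbb R^2$, put
$$\mathcal G(\xi,a)=\big(Bx+a_1^2k'(x)+T^*(Tx-y),\ Ay+a_2^2h'(y)+y-Tx\big),$$
$$\Theta(\xi,a,b)=\big(\mathcal G(\xi,a),\ k(x)+b_1^2,\ h(y)+b_2^2,\ a_1b_1,\ a_2b_2\big).$$

Every zero of $\Theta$ has $x\in\Gamma$. Indeed, at a zero we have $x\in C$, $y\in Q$ and $a_1^2k(x)=a_2^2h(y)=0$. Therefore
$$\langle Bx+a_1^2k'(x),x-p\rangle\ge\langle Bp,x-p\rangle-a_1^2k(p)\ge0,$$
and similarly for $y$. Pairing $\mathcal G=0$ with $(x-p,y-Tp)$ gives $y=Tx$. The equations $\mathcal G=0$ are then the multiplier conditions at $x$ and $Tx$, so $x\in\Gamma$.

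Let $o_\alpha=((x_\alpha,y_\alpha),a_\alpha,b_\alpha)$, where
$$a_\alpha=\sqrt{1+\alpha^2}\,\big(\sqrt{\lambda_\alpha},\sqrt{\nu_\alpha}\big),\qquad b_\alpha=\big(\sqrt{(-k(x_\alpha))_+},\sqrt{(-h(y_\alpha))_+}\big).$$
By (14) and Lemma 9, $\Theta(o_\alpha)=O(\alpha)$, and $o_\alpha$ converges to a zero $\bar o$ of $\Theta$.

Let $U=V_m\times\{0\}$, with $m$ as in (18), and put
$$\Xi(\xi,a,b)=\big(P_{U^\perp}\mathcal G(\xi,a),\ \omega\big),\qquad\omega=(P_U\xi,a,b).$$
By (18), the derivative of $P_{U^\perp}\mathcal G$ along $U^\perp$ at $\bar o$ is coercive, hence invertible. So $\Xi$ has an analytic local inverse near $\Xi(\bar o)$, by the analytic inverse function theorem [21].

The function $\varphi(\omega)=\|\Theta(\Xi^{-1}(0,\omega))\|^2$ is analytic in finitely many variables. Let $\omega_\alpha$ be the $\omega$-component of $o_\alpha$. Then $\Xi^{-1}(0,\omega_\alpha)=o_\alpha+O(\alpha)$, so $\varphi(\omega_\alpha)=O(\alpha^2)$. By Lemma 2, $\varphi$ has a zero $\omega_\alpha'$ within $O(\alpha^{2\theta})$ of $\omega_\alpha$. Thus $\Xi^{-1}(0,\omega'_\alpha)$ is a zero of $\Theta$ within $O(\alpha+\alpha^{2\theta})$ of $o_\alpha$. □

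**Theorem 12.** *Let Condition A hold, and let $x_n$ be the iterate of Algorithm 7 after $n$ evaluations.*

(i) *The sequence $\{x_n\}$ converges strongly to the solution $p$ of (1).*

(ii) *If Condition B also holds, there is $\chi\in(0,1)$ such that, for every nonempty bounded $\Gamma_0\subset\Gamma$,*
$$r(x_n)=O(\chi^n),\qquad\sup_{x\in\Gamma_0}\langle Fx_n,x_n-x\rangle_+=O(\chi^n).$$

(iii) *Suppose that Condition B and one of the following hold:*

- (a) *$\operatorname{dist}(x,\Gamma)\le c\,r(x)^\theta$ near $p$, for some $c,\theta>0$;*
- (b) *$B,k$ are real analytic near $p$, and $A,h$ are real analytic near $Tp$;*
- (c) *$H_1,H_2$ are finite-dimensional and $A,B,k,h$ are semialgebraic.*

*Then $\|x_n-p\|=O(\chi^n)$ for some $\chi\in(0,1)$.*

*Proof.* Suppose that at stage $j$, copy $i$ satisfies the hypotheses of Lemma 8 with $z^*=z_{\alpha_j}$. By Lemma 9, the point supplied by Lemma 8 satisfies
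$$\|M_{\alpha_j}z\|^2\le L^2\|z-z^*\|^2\le\frac{L^3R^24^{-J}}{\mu\alpha_j^2}.$$
This is at most $\alpha_j^6$ for
$$J=2^{j+2}+\big\lceil(\log_4(L^3R^2/\mu))_+\big\rceil .$$
Copy $i$ receives $E$ evaluations within $i^2E$ rounds, and these rounds use at most $2i^2E$ evaluations in total. Hence stage $j$ costs at most
$$2i^2c_0\,d^3(L/\sigma)^2\ln^2(dL/\sigma)\,J \tag{19}$$
evaluations. Whichever copy ends the stage, strong monotonicity gives
$$\|\zeta_j-z_{\alpha_j}\|\le\alpha_j/\mu. \tag{20}$$

(i) A suitable copy exists at every stage. Take any $m$, then $R\ge\|\zeta_{j-1}-z_{\alpha_j}\|$ and $\sigma\le\mu\alpha_j^2$. Finally take $L$ large, which is possible because $M_{\alpha_j}$ is Lipschitz on bounded sets. So every stage ends, and (20) and Lemma 9 give $x_n\to p$.

(ii) Take $m,\sigma$ and a ball of radius $\delta$ about $\bar z$ from Lemma 10. Let $L\ge\sigma$ be a common Lipschitz constant of the $M_\alpha$ on this ball. Choose $R$ with $22dR+42dRL/\sigma\le\delta/2$. We may take $\sigma,L,R$ to be powers of $2$.

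By Lemma 9 and (20), both $z_{\alpha_j}$ and $\zeta_j$ tend to $\bar z$. So for all large $j$,
$$\|z_{\alpha_j}-\bar z\|\le\delta/2,\qquad\|z_{\alpha_j}-\zeta_{j-1}\|\le R .$$
Then $G\le21dRL$, and this one tuple satisfies the hypotheses of Lemma 8 at all late stages.

By (19), there is $c_1$ such that every stage $j$ ends within $c_12^j$ evaluations from the start. If $x_n$ comes from $\zeta_j$ with $j\ge1$, then $n<c_12^{j+1}$, and so
$$\alpha_j\le2^{-n/(2c_1)}. \tag{21}$$
By Lemma 9 and (20), the two residuals are $O(\sqrt{\alpha_j})$ and $O(\alpha_j)$. Now apply (21).

(iii) In case (c), $r$ is continuous and semialgebraic, so (a) holds by Lemma 2. We have $\operatorname{dist}(x_\alpha,\Gamma)=O(\alpha^\beta)$ for some $\beta\in(0,1]$, by (12) in case (a) and by Lemma 11 in case (b). Then (12) and (20) give $\|x_n-p\|=O(\alpha_j^{\beta/2})$, and (21) finishes the proof. □

**Remark 3.** Under B2, case (a) includes Hölder error bounds stated with the usual projection residuals. Let $\tilde x=P_C(x-Bx)$. On bounded sets, Slater's condition gives $\operatorname{dist}(x,C)=O(k(x)_+)$, and the projection inequality gives
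$$\|x-\tilde x\|^2\le\langle Bx,x-\tilde x\rangle+\|x-Bx-\tilde x\|\operatorname{dist}(x,C)\le O(r_1(x)).$$
The same holds in $H_2$.

## 5 Examples

**Example 1** (a degenerate problem covered by the theorem). Let $H_1=\ell^2$ and $f\in\ell^2$, and let $K$ be compact with $\|K\|\le1$. Let $S$ act on each coordinate either as $\tanh$ or as the identity. Then $Bx=x-S(Kx+f)$ is monotone, Lipschitz and analytic, and
$$\langle Bx-Bx',x-x'\rangle\ge\tfrac12\|x-x'\|^2-\tfrac12\|K(x-x')\|^2.$$
So Theorem 12(iii) applies whenever $A,k,h$ are analytic and Conditions A and B2 hold.

For instance, take $k=h\equiv-1$ and $T=0$, $A=0$, $f=0$. Let $K$ project onto the first two coordinates, and let $S$ be the identity on the first and $\tanh$ on the second. Then $\Gamma=\mathbb Re_1$ and $r(se_2)=|s-\tanh s|\sim|s|^3/3$ as $s\to0$. No error bound with exponent one holds, but the convergence is still linear.

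**Example 2** (lower bounds). We use the classical resisting oracle [22]. Let $H_1=\ell^2$, $k=h\equiv-1$, $T=0$, $A=0$ and $F=I$. Fix a positive, decreasing, square-summable sequence $(\pi_j)$. For an orthonormal sequence $(u_j)$ with closed span $U$, put $\xi_j=\langle x,u_j\rangle$ and
$$2f(x)=\operatorname{dist}(x,U)^2+(\xi_1-\pi_1)^2+\sum_{j\ge1}\Big(\xi_{j+1}-\frac{\pi_{j+1}}{\pi_j}\xi_j\Big)^2.$$
Then $B=f'$ is affine, monotone and Lipschitz, and its only zero is $p=\sum\pi_ju_j$. If $x\perp u_j$ for all $j\ge n$, then $Bx$ depends only on $x$ and $u_1,\dots,u_n$.

Consider any deterministic method that accesses $B$ by evaluations. Choose $u_n$ orthogonal to the earlier $u_j$, to the first $n$ query points and to $x_1,\dots,x_{n-1}$. Then $\|x_n-p\|\ge\pi_{n+1}$ for every $n$.

- For $\pi_j=2^{-j}$, the operator $B$ is strongly monotone and Theorem 12(iii) applies. So no such method converges superlinearly on all problems covered by that statement.
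- For $\pi_j=1/j$, the data are analytic and Conditions A, B1 and B2 hold, yet $\|x_n-p\|\ge1/(n+1)$. Telescoping $j\xi_j$ and applying the Cauchy–Schwarz inequality also gives $r(x_n)\|x_n-p\|\ge2f(x_n)\ge(n+1)^{-3}$. So the Gårding inequality cannot be deleted from (ii) or (iii), for any convergent method of this kind.

## 6 Conclusion

Algorithm 7 converges strongly for the monotone BSVIP under Condition A, with no bound on the multipliers. With separability and the Slater and Gårding conditions, its residuals decay linearly. So does its error, for analytic data or under any Hölder error bound. This answers the question of [4] for these classes, and Example 2 shows that Condition A alone allows no linear rate for deterministic methods.

The rates count evaluations in exact arithmetic. The constants are large, and we make no claim about practical speed. Finding the best dependence on $d$ and $L/\sigma$ in Lemma 8 remains open.
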